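\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\newcommand{\K}{\mathbf{K}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Training of Kernel Machines with $n^{4/3}$ Kernel Evaluations and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nystr\"om method speeds up kernel machines at the price of an approximation error. This price is usually considered unavoidable, because an exact solution with $\Theta(n)$ support vectors appears to depend on $\Theta(n^2)$ entries of the Gram matrix. We show that it can be avoided for support vector machines, quantile regression and related machines with piecewise linear losses. For every bounded kernel and every dataset, a randomized algorithm finds the \emph{exact} optimum with high probability from $\tO(n^{4/3}\kappa^{2/3})$ kernel evaluations, where $\kappa$ is a soft count of the training points on the margin. If the noise or the test margin has a bounded density, then $\kappa=\tO(1/\lambda)$ in expectation for a regularization parameter $\lambda\le1$. The cost is then $\tO(n^{4/3})$ for fixed $\lambda$ and $\tO(n^{5/3})$ for $\lambda=n^{-1/2}$, with no assumption on the spectrum or the dimension. We prove that the dependence on $n$, $\kappa$ and $\lambda$ is optimal up to logarithms. The same geometry separates two ways of running Nystr\"om-based machines. Gram matrix substitution is exact with $O(\sqrt{n\kappa})$ well-chosen landmarks, whereas low-rank linearization generally needs every support vector.
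\end{abstract}

\section{Introduction}
Kernel support vector machines (KSVMs) and their relatives turn non-linear learning into convex optimization. Their main cost is the Gram matrix, which has $n^2$ entries for $n$ data points. On noisy data, a constant fraction of the points become support vectors \cite{steinwart}. The usual way of checking optimality then already reads $\Theta(n^2)$ entries, and exact training is accordingly regarded as a task of at least quadratic cost \cite{bottou}.

The standard remedy is to accept an approximate solution, and the Nystr\"om method \cite{williams} is a leading way of obtaining one. It can be run by substituting an approximate Gram matrix into the training problem, by training a linear machine on approximate features \cite{lan}, or by restricting the solution to the span of the landmarks \cite{rudi}. Li, Liu and Zhang \cite{li} call the first two the Gram matrix substitution approach (GSA) and the low-rank linearization approach (LLA), and show that the third is a case of the second. They bound the distance to the exact solution for general machines and conjecture that GSA is the more accurate approach. Related error bounds appear in \cite{cortes,dellavecchia}.

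Behind these comparisons lies a basic question: how much accuracy must be given up to train at subquadratic cost? Worst-case results are pessimistic. For the absolute loss, no method with a budget of kernel evaluations beats subsampling \cite{cms}. For Gaussian KSVM, high accuracy requires almost quadratic time under the strong exponential time hypothesis \cite{backurs}. However, these results use specially constructed inputs, and they leave the question open for typical data.

In this paper, we show that for piecewise linear losses and typical data, no accuracy has to be given up. Away from the margin, a dual coefficient is determined by the \emph{sign} of a residual, and a sign can be read from a rough estimate. The difficulty is that the residuals belong to a solution that is not yet known. We resolve it by an iteration that needs every residual only to constant \emph{relative} accuracy, and that prevents small residuals from accumulating along the way.

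Our contributions are the following, where $\kappa$ is the margin dimension of Definition~\ref{def:kappa}.
\begin{itemize}
\item We compute the exact optimum from $\tO(n^{4/3}\kappa^{2/3})$ kernel evaluations (Theorem~\ref{thm:main}). Under a bounded density condition, this is $\tO(n^{4/3}\lambda^{-2/3})$ (Corollary~\ref{cor:random}). To our knowledge, it is the first subquadratic guarantee for exact training with a general kernel and linearly many support vectors.
\item We prove matching lower bounds for adaptive randomized algorithms (Theorem~\ref{thm:lower}). One holds for KSVM, and the other for median regression on i.i.d.\ data.
\item We show that $O(\sqrt{n\kappa})$ landmarks suffice for GSA to have zero error, that this order is sharp, and that LLA has no such property (Proposition~\ref{prop:gsa}).
\end{itemize}

Section~\ref{sec:background} gives the background. Section~\ref{sec:approach} develops the algorithm, Section~\ref{sec:lower} establishes its optimality, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

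\section{Background}\label{sec:background}
\subsection{Notation}
The mapped training data $\phi_1,\dots,\phi_n$ lie in the unit ball of a real Hilbert space $\mathcal H$. Table~\ref{tab:notation} lists our notation. An algorithm knows the labels and accesses the data only through entries of $\K$. Reading one entry is a \emph{kernel evaluation}. Arithmetic operations on reals and random draws have unit cost. Unless we distinguish them, \emph{cost} counts both kernel evaluations and operations.

\begin{table}[h]
\caption{Notation}\label{tab:notation}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$[n]$ & $\{1,\dots,n\}$\\
$\K$ & Gram matrix, $K_{ij}=\ip{\phi_i}{\phi_j}$\\
$\X\alpha$ & $\sum_i\alpha_i\phi_i$\\
$\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ & Norm of $\mathcal H$, and the usual vector norms\\
$\tO(\cdot)$ & $O(\cdot)$ up to a fixed power of $\log n$\\
\bottomrule
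\end{tabular}
\end{table}

\subsection{Kernel Machines}
Given labels $y_i\in\mathbb R$, numbers $a_i\in[-1,1]$ and $\lambda>0$, we consider
\begin{equation}\label{eq:primal}
f^*=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell_i(\ip{f}{\phi_i})+\frac\lambda2\|f\|^2,
\qquad \ell_i(t)=|y_i-t|+a_i(y_i-t).
\end{equation}
Up to a factor that can be absorbed into $\lambda$, this covers KSVM ($a_i=y_i\in\{\pm1\}$), median regression ($a_i=0$) and quantile regression (constant $a_i$). Support vector regression is covered by listing each point twice. As in \cite{li}, there is no unregularized offset.

It is convenient to rescale by $\lambda n$. Put $c=\lambda n\,y$ and $w^*=\lambda n f^*$, and define the \emph{residuals}
\[
g_i(w)=c_i-\ip{w}{\phi_i},\qquad g_i^*=g_i(w^*).
\]
The dual of \eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\max\ c^\top\alpha-\tfrac12\alpha^\top\K\alpha
\quad\text{subject to}\quad \alpha=a+\sigma,\ \ \sigma\in[-1,1]^n .
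\end{equation}
A feasible $\alpha$ is optimal if and only if
\begin{equation}\label{eq:kkt}
\sigma_i=\sign g_i(\X\alpha)\quad\text{whenever } g_i(\X\alpha)\ne0,
\end{equation}
and every optimal $\alpha$ satisfies $\X\alpha=w^*$. We fix one optimum $\alpha^*=a+\sigma^*$. Note that $\|w^*\|\le\|\alpha^*\|_1\le2n$.

\subsection{Nystr\"om Method, GSA and LLA}
Let $P$ be the orthogonal projection onto the span of some training points, called landmarks. The Nystr\"om matrix has entries $\widetilde K_{ij}=\ip{P\phi_i}{P\phi_j}$. Let $\hat\alpha$ solve \eqref{eq:dual} with $\widetilde\K$ in place of $\K$. The two approaches return
\[
w^{\mathrm{GSA}}=\X\hat\alpha,\qquad w^{\mathrm{LLA}}=P\X\hat\alpha .
\]
The primal formulation of GSA in \cite{li} determines the coefficients only modulo the null space of $\widetilde\K$. We use the dual coefficients, whereas the implementation in \cite{li} uses the coefficients of minimum norm.

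\subsection{Exact Solvers and Related Techniques}
Fixing the variables of points far from the margin is a classical idea. It underlies the preprocessing of Portnoy and Koenker for linear quantile regression \cite{portnoy}, which is the closest precedent for our result. It also underlies shrinking \cite{joachims} and safe screening \cite{ogawa}. With a kernel, however, evaluating a dense expansion at all training points is itself a quadratic task. Almost linear time at high accuracy is known for Gaussian KSVM when the dimension and the radius of the data permit an accurate low-rank factorization \cite{gu}.

We borrow several tools. Lemma~\ref{lem:thin} is a form of kernel thinning \cite{dwivedi,shetty}, based on the self-balancing walk \cite{alweiss}. Our inner solver is a variant of the stochastic batch perceptron \cite{cotter}, with the step sizes of Pegasos \cite{pegasos}. The outer loop is in the spirit of iterative refinement \cite{adil}. Increasing precision until a discrete answer is certified is familiar from smoothed analysis \cite{beier}. Hidden block matrices were used for kernel query lower bounds in \cite{cms,fernandez}.

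\section{Proposed Approach}\label{sec:approach}
\subsection{Motivation and Modeling}
By \eqref{eq:kkt}, only points with small residuals are sensitive to errors in $\K$. We count them as follows.

\begin{definition}\label{def:kappa}
The \emph{margin dimension} of problem \eqref{eq:primal} is
\[
\kappa=1+\sum_{i=1}^n\frac1{1+|g_i^*|}
=1+\sum_{i=1}^n\frac1{1+\lambda n\,|y_i-\ip{f^*}{\phi_i}|}.
\]
\end{definition}
Thus $1\le\kappa\le n+1$, and for all $t\ge0$,
\begin{equation}\label{eq:count}
\#\{i:|g_i^*|\le t\}\le\kappa(1+t).
\end{equation}
Support vectors that violate the margin by a constant amount contribute only $O(1/\lambda)$ in total. The next result shows that a small $\kappa$ lets an approximate Gram matrix produce an exact solution.

\begin{proposition}\label{prop:gsa}
Every input has a set of $O(\sqrt{n\kappa})$ landmarks for which $w^{\mathrm{GSA}}=w^*$, whichever dual solution $\hat\alpha$ is used. This order cannot be improved. In contrast, if $\K$ is nonsingular, then $w^{\mathrm{LLA}}=w^*$ requires every support vector to be a landmark.
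\end{proposition}
\emph{Proof.} Let $t=\sqrt{n/\kappa}$, and start with all points satisfying $|g_i^*|\le t$. Sampling $m=\lceil n/t\rceil$ terms of $\X\alpha^*$ in proportion to $|\alpha_i^*|$ estimates $w^*$ with mean squared error at most $4n^2/m$. So some $m$ further landmarks give $\|w^*-Pw^*\|^2\le4nt$. While some $i$ has $|\ip{w^*-Pw^*}{\phi_i}|\ge t$, add it. Each addition lowers $\|w^*-Pw^*\|^2$ by at least $t^2$, so there are at most $4n/t$ additions. By \eqref{eq:count}, the total is $O(\sqrt{n\kappa})$.

Now $(\widetilde\K\alpha^*)_i$ equals $(\K\alpha^*)_i$ at the landmarks. Elsewhere, the two differ by less than $t<|g_i^*|$. Hence $\alpha^*$ satisfies \eqref{eq:kkt} for the substituted problem, with nonzero residuals outside the landmarks. Any solution $\hat\alpha$ therefore agrees with $\alpha^*$ outside the landmarks and satisfies $P\X\hat\alpha=P\X\alpha^*$. Thus $\X(\hat\alpha-\alpha^*)=P\X(\hat\alpha-\alpha^*)=0$.

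For sharpness, take $a=0$, integers $4\le t\le d$, and $t+1$ copies of each of $d$ orthonormal vectors. In each group, let one point have $c_i=t/2$ and the others $c_i=2n$. Every coordinate of $w^*$ is $t-1$. So $\kappa\le2+2d/t$ and $n\kappa\le5d^2$. In a group without a landmark, GSA returns the coordinate $t+1$. Hence $d$ landmarks are needed.

The claim about LLA follows from the linear independence of the $\phi_i$. \hfill$\Box$

This is a strong form of the advantage conjectured in \cite{li}, for suitably chosen landmarks. It is not yet an algorithm, because the landmarks depend on $w^*$. Their columns also contain about $n^{3/2}\kappa^{1/2}$ entries, which turns out to be more than necessary.

\subsection{Size of the Margin Dimension}
Let $f^{(i)}$ solve \eqref{eq:primal} with the $i$-th loss deleted and the factor $1/n$ retained.

\begin{proposition}\label{prop:kappa}
Suppose the data are random and
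\begin{equation}\label{eq:density}
\Pr\big[\,|y_i-\ip{f^{(i)}}{\phi_i}|\le t\,\big]\le2\rho t\qquad\text{for all $i$ and $t>0$}.
\end{equation}
Then $\E\kappa\le4+6(\rho/\lambda)\ln n$.
\end{proposition}
\emph{Proof.} We use the stability argument of \cite{bousquet}. The objective is $\lambda$-strongly convex and the deleted term is $(2/n)$-Lipschitz, so $\|f^*-f^{(i)}\|\le2/(\lambda n)$. With $R_i=\lambda n|y_i-\ip{f^{(i)}}{\phi_i}|$, this gives $1+R_i\le3(1+|g_i^*|)$. Moreover,
\[
\E\frac1{1+R_i}\le\int_0^1\Pr[R_i\le1/s]\,ds\le\frac1n+\frac{2\rho\ln n}{\lambda n}.
\]
Summing over $i$ proves the claim. \hfill$\Box$

For median and quantile regression, \eqref{eq:density} holds for \emph{every} kernel and design if, given the design, the labels are independent with densities at most $\rho$.

For KSVM on i.i.d.\ data, \eqref{eq:density} says that the margin of a fresh test point does not concentrate at $1$. In general this is an assumption. It is automatic when the feature map is positively homogeneous of degree at least one and $\ln\|x\|$ has density at most $\rho_0$ given $x/\|x\|$ and $y$. Indeed, for $t\le1/2$ the event in \eqref{eq:density} confines $\ln\|x\|$ to an interval of length at most $4t$. So $\rho=\max\{1,2\rho_0\}$ works.

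\subsection{Residuals with Relative Accuracy}
Plain sampling needs about $(n/L)^2$ terms to evaluate a kernel expansion with error $L$. Thinning pays that price once, after which about $n/L$ terms per evaluation suffice.

\begin{lemma}\label{lem:thin}
Let $\|\gamma\|_1\le4n$ and $1\le L\le2n$. At cost $\tO(n+n^2/L^2)$, one can compute a vector $\gamma'$ with $\tO(n/L)$ nonzero entries such that $\|\K(\gamma-\gamma')\|_\infty\le L$ with probability at least $1-n^{-4}$.
\end{lemma}

We use coarse expansions for large residuals and fine ones for small residuals. Below a cutoff $\tau$, we read the whole column. Fix $\theta=1/400$.

\begin{lemma}\label{lem:estimate}
Let $w=\X\gamma$ with $\|\gamma\|_1\le4n$. Let $U\subseteq[n]$, $\tau\in[1,n]$, $T\ge0$ and $S=\max\{T,1\}$. With probability $1-\tO(n^{-4})$, one can compute numbers $\hat g_i,\varepsilon_i$ for $i\in U$ satisfying
\[
|\hat g_i-g_i(w)|\le\varepsilon_i\le\frac\theta2\max\{|g_i(w)|,T\}
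\]
at cost
\begin{equation}\label{eq:cost}
\tO\Big(n+\frac{n^2}{\tau^2}+n\tau\sum_{i\in U}\frac1{S+|g_i(w)|}\Big).
\end{equation}
With the same cost and failure probability, the residuals of any second vector of this form can then be estimated with errors at most $\varepsilon_i$.
\end{lemma}

At $w=w^*$, the sum in \eqref{eq:cost} is at most $\kappa$. Taking $T=0$ and $\tau\approx(n/\kappa)^{1/3}$ therefore \emph{verifies} an optimum at cost $\tO(n^{4/3}\kappa^{2/3})$. We next show how to find one with the same number of kernel evaluations.

\subsection{From Relative Accuracy to the Exact Solution}
An intermediate iterate could have far more small residuals than $w^*$, which would make \eqref{eq:cost} large. To prevent this, we add the evaluation cost to the objective. For $T>0$ and $S=\max\{T,1\}$, define
\[
p(u)=\frac{TS}{S+|u|},\qquad h(u)=|u|+p(u),\qquad b_i(u)=h(u)-\sigma_i^*u .
\]
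Since $T\le S$, the function $h$ is convex and $1$-Lipschitz. Also,
\begin{equation}\label{eq:b}
b_i(u)\ge p(u)>0\ \text{ for all $u$},\qquad p(u)\ge T/2\ \text{ for } |u|\le T .
\end{equation}
The functions $b_i$ are used only in the analysis. Algorithm~\ref{alg} lowers $T$ geometrically and maintains a set $U$ of undecided points.

\begin{algorithm}[h]
\caption{Exact training, given a guess $k\in[1,2n+2]$ for $\kappa$}\label{alg}
Set $w=0$, $U=[n]$, $T=n$ and $\tau=\max\{1,(n/k)^{1/3}\}$. Repeat the following round.
\begin{enumerate}
\item Set $S=\max\{T,1\}$ and $\Gamma=100kTS$. For $i\in U$, compute $\hat g_i,\varepsilon_i$ for $w$ by Lemma~\ref{lem:estimate}. Set $\sigma_i=1$ if $\hat g_i\ge0$, and $\sigma_i=-1$ otherwise.
\item Remove from $U$ every $i$ with $|\hat g_i|-\varepsilon_i>\sqrt{2\Gamma}$, and freeze its $\sigma_i$.
\item If $\Gamma\le1$, read the columns of $\K$ indexed by $U$, solve \eqref{eq:dual} over the unfrozen variables, and return the result.
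\item Set $\alpha=a+\sigma$. For $i\in U$, estimate $g_i(\X\alpha)$ with error at most $\varepsilon_i$. Let $q_i$ be this estimate plus $\sigma_i\varepsilon_i$.
\item By Lemma~\ref{lem:inner}, find an approximate minimizer $z$ of
\[
F(z)=\tfrac12\|z\|^2+\sum_{i\in U}\big[h(u_i(z))-\sigma_iu_i(z)\big],\qquad u_i(z)=q_i-\ip{z}{\phi_i}.
\]
\item Set $w\gets\frac12(w+\X\alpha+z)$ and $T\gets\frac45T$.
\end{enumerate}
\end{algorithm}

The \emph{invariant} at the start of a round has three parts: $\sigma_i=\sigma_i^*$ outside $U$; $w=\X\gamma$ with $\|\gamma\|_1\le4n$; and
\begin{equation}\label{eq:invariant}
V(w):=\tfrac12\|w-w^*\|^2+\sum_{i\in U}b_i(g_i(w))\le\Gamma .
\end{equation}
By \eqref{eq:b}, the invariant bounds the sum in \eqref{eq:cost} by $\Gamma/(TS)=100k$.

The shift in Step 4 makes the errors one-sided. Write $g_i=g_i(w)$ and $\xi_i=q_i-g_i(\X\alpha)$. If the estimates are correct, then $0\le\sigma_i\xi_i\le2\varepsilon_i$, and so
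\begin{equation}\label{eq:xi}
\begin{aligned}
&\sigma_i=\sign g_i\ \text{ and }\ 0\le\sigma_i\xi_i\le\theta|g_i| &&\text{if } |g_i|\ge T,\\
&|\xi_i|\le\theta T&&\text{if } |g_i|<T .
\end{aligned}
\end{equation}
Moreover, $u_i(z)=g_i(\X\alpha+z)+\xi_i$. When the frozen variables are correct, the ideal correction is $z^*=w^*-\X\alpha=\sum_{i\in U}(\sigma_i^*-\sigma_i)\phi_i$. Expanding the square then shows that $F$ differs by a constant from
\[
\Psi(z)=\tfrac12\|z-z^*\|^2+\sum_{i\in U}b_i(u_i(z)).
\]

\begin{lemma}\label{lem:inner}
Suppose that $k\ge\kappa$, that the invariant holds after Step 2, and that the estimates are correct. Step 5 can be implemented with $\tO(k|U|)$ kernel evaluations and $\tO(k|U|S/T)$ operations. It returns $z=\X\zeta$ with $\|\zeta\|_1\le2n$, and $\Psi(z)\le\Gamma/10$ with probability at least $1-n^{-4}$.
\end{lemma}

\begin{lemma}\label{lem:round}
Suppose that the invariant holds at the start of a round and that the estimates are correct. Then it holds after Step 2, and $|U|\le\kappa(1+4\sqrt\Gamma)$ at that point. If Step 5 succeeds, it also holds at the start of the next round.
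\end{lemma}
\emph{Proof.} By \eqref{eq:invariant}, $|g_i-g_i^*|\le\sqrt{2\Gamma}$. So each variable frozen in Step 2 equals $\sigma_i^*$, and deleting its term lowers $V$. A surviving point has $|g_i|\le\sqrt{2\Gamma}+\theta\max\{|g_i|,T\}$. Since $T\le\sqrt\Gamma$, this gives $|g_i|\le2\sqrt\Gamma$ and $|g_i^*|\le4\sqrt\Gamma$. Now \eqref{eq:count} bounds $|U|$.

Next we claim that $b_i(g_i-\xi_i)\le(1+4\theta)b_i(g_i)$. If $|g_i|\ge T$, then by \eqref{eq:xi} subtracting $\xi_i$ multiplies $g_i$ by a factor in $[1-\theta,1]$. This does not increase $|g_i|-\sigma_i^*g_i$, and it multiplies $p$ by at most $1/(1-\theta)$. If $|g_i|<T$, the $2$-Lipschitz function $b_i$ changes by at most $2\theta T\le4\theta b_i(g_i)$.

The residual of the new iterate $w^+$ is the average of $g_i-\xi_i$ and $u_i(z)$. By convexity,
\[
V(w^+)\le\frac{1+4\theta}2V(w)+\frac12\Psi(z)\le0.555\,\Gamma .
\]
Lowering $T$ does not increase $V$, and the next value of $\Gamma$ is at least $0.64\,\Gamma$. Finally, $\|\alpha+\zeta\|_1\le4n$ preserves the bound on the coefficients. \hfill$\Box$

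These lemmas lead to our main result, whose proof is completed in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is a randomized algorithm, which does not know $\kappa$, with the following property on every input. With probability at least $1-1/n$, it returns an exact optimum of \eqref{eq:dual}, and hence $f^*$, using
\[
\tO\big(n^{4/3}\kappa^{2/3}\big)\ \text{kernel evaluations},
\]
$\tO(n^{4/3}\kappa^{2/3}+\kappa^3)$ arithmetic operations, and $O(\log n)$ calls to an exact solver for box-constrained convex quadratic programs with $O(\kappa)$ variables.
\end{theorem}

\begin{corollary}\label{cor:random}
Under \eqref{eq:density}, the expected number of kernel evaluations is $\tO\big(n^{4/3}(1+\rho/\lambda)^{2/3}\big)$.
\end{corollary}
\emph{Proof.} Apply Jensen's inequality and Proposition~\ref{prop:kappa}. If entries are cached, the failure event contributes at most $n^2/n$. \hfill$\Box$

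For constant $\rho$ and $\lambda\le1$, the algorithm thus reads a fraction $\tO((\lambda n)^{-2/3})$ of the Gram matrix. When $\kappa\le n^{4/7}$, the term $\kappa^3$ is dominated as well. This includes the common choice $\lambda=n^{-1/2}$, where the cost is $\tO(n^{5/3})$ plus quadratic programs of size $\tO(\sqrt n)$. There is no conflict with \cite{cms,backurs}, since $\kappa$ can be of order $n$ in the worst case.

\section{Lower Bounds}\label{sec:lower}
The exponents above arose from balancing two costs in \eqref{eq:cost}. They are nevertheless intrinsic to the problem.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Consider a randomized algorithm that adaptively reads at most $B$ entries of $\K$. Say that it solves an input distribution if, with probability at least $1/2$, it outputs some $\beta\in\mathbb R^n$ with $\X\beta=w^*$.
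\begin{enumerate}
\item[(a)] Let $C_0/n\le\lambda\le1$. There is a distribution of i.i.d.\ data for median regression, with $y_i$ uniform on $[-1,1]$ and independent of $\phi_i$, whose solution requires $B\ge c_0n^{4/3}\lambda^{-2/3}$.
\item[(b)] Let $1\le k\le n/C_0$. There is a distribution of KSVM inputs with $\E\kappa\le C_0k\ln n$ whose solution requires $B\ge c_0n^{4/3}k^{2/3}$.
\end{enumerate}
\end{theorem}

Part (a) matches Corollary~\ref{cor:random}, and part (b) matches Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:lower}. It uses $d$ hidden groups, whose predictions fluctuate on the scale $\sqrt{n/d}$. For $d\approx n^{1/3}\kappa^{2/3}$, a constant fraction of the groups contain a point this close to the margin. Deciding its side requires finding a constant fraction of its group, which costs $\Omega(nd)$ in total.

Piecewise linearity is what makes the upper bound possible. For kernel ridge regression with $\K=\mathbf I$ and all labels equal to $1$, planting one symmetric pair of off-diagonal entries $1/2$ changes the solution. Exact training then requires $\Omega(n^2)$ evaluations for every $\lambda$.

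\section{Conclusion}\label{sec:conclusion}
We determined, up to logarithms, how many kernel evaluations are needed to train the machines \eqref{eq:primal} exactly. The answer is $n^{4/3}\kappa^{2/3}$, so it is governed by the points near the margin even when there are $\Theta(n)$ support vectors. The result supports the principle behind GSA: use approximations to find the coefficients, and apply those coefficients to the original features. Our analysis is theoretical, and we have not optimized constants or logarithmic factors. The lower bounds concern access through kernel entries, so faster algorithms may exist for particular kernels.

\appendices
\section{Proofs of Lemmas \ref{lem:thin} and \ref{lem:estimate}}
\emph{Proof of Lemma~\ref{lem:thin}.} The construction follows \cite{alweiss,dwivedi,shetty}. Assume $\gamma\ne0$. Let $m$ be the least power of two above $C(n/L)\ln^2n$, for a large constant $C$. Draw a list of $m^2$ independent vectors, each equal to $\sign(\gamma_i)\phi_i$ with probability $|\gamma_i|/\|\gamma\|_1$. By Hoeffding's inequality, its mean matches $\X\gamma/\|\gamma\|_1$ to within $O(\sqrt{\log n}/m)$ against every $\phi_i$, except with probability $n^{-6}$.

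We halve the list repeatedly until its length is $m$. Split a list of length $M$ into $M^2/(2m^2)$ blocks of $m^2/M$ pairs, and process the blocks independently. Let $\omega=40\ln n$. In each block, start with $z=0$. For each pair $(v_+,v_-)$ in turn, put
\[
v=(v_+-v_-)/2,\qquad \mu=-\ip zv/\omega .
\]
If $|\mu|\le1$, draw a sign $\epsilon$ with mean $\mu$, keep $v_\epsilon$, and add $\epsilon v$ to $z$. Otherwise declare failure. For the analysis only, continue in that case with $\epsilon=\mu$.

Condition on the list. We claim that $\E e^{\ip xz}\le e^{\omega\|x\|^2/2}$ for all $x\in\mathcal H$, at every step. An update replaces $z$ by $z-\ip zv v/\omega+(\epsilon-\mu)v$. Hoeffding's lemma and induction bound twice the logarithm of the new expectation by
\[
\omega\Big\|x-\frac{\ip xv}\omega v\Big\|^2+\ip xv^2
=\omega\|x\|^2-\ip xv^2\Big(1-\frac{\|v\|^2}\omega\Big)\le\omega\|x\|^2 .
\]
This proves the claim. In particular, each pair causes failure with probability at most $2e^{-\omega/2}$.

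In the absence of failure, halving changes the mean of the list by $2/M$ times the sum of the final vectors $z$ of the blocks. The inner product of this expression with $\phi_i$ is sub-Gaussian with variance proxy $2\omega/m^2$. So it is $O(\log n/m)$ for all $i$, except with probability $n^{-6}$.

There are $O(\log n)$ halvings, each of cost $O(m^2)$. Let $\gamma'$ represent $\|\gamma\|_1$ times the mean of the final list. Its error is $O(n\log^2n/m)\le L$, and a union bound completes the proof. \hfill$\Box$

\emph{Proof of Lemma~\ref{lem:estimate}.} Apply Lemma~\ref{lem:thin} at every level $L=\tau2^j\le2n$ with $j\ge0$. For $i\in U$, visit the levels in decreasing order. Stop at the first whose estimate satisfies $L\le\frac\theta4\max\{|\hat g_i|,T\}$, and set $\varepsilon_i=L$. If no level qualifies, compute the residual exactly and set $\varepsilon_i=0$.

Write $R=\max\{|g_i(w)|,T\}$. Stopping at $L$ implies $R\ge(4/\theta-1)L\ge2L/\theta$, which is the claimed accuracy. Conversely, every level $L\le\theta R/5$ qualifies.

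If $R\ge5\tau/\theta$, the point therefore costs $\tO(1+n/R)$, and $S+|g_i(w)|\le2R$. Otherwise it costs $\tO(n)$, and $S+|g_i(w)|=O(\tau)$. Both cases give \eqref{eq:cost}. For a second vector, build fresh thinned expansions and use the same level for each point. \hfill$\Box$

\section{Proof of Lemma \ref{lem:inner}}
All sums and coordinate vectors in this appendix are indexed by $U$. Put $D=8\Gamma/T=800kS$.

\emph{1) Preliminary bounds.} For $u\in\mathbb R$ and $s\in[-1,1]$,
\begin{equation}\label{eq:self}
|s-\sigma_i^*|\le4b_i(u)/T\qquad\text{if $|u|<T$, or $s=\sign u$, or $s\in\partial h(u)$.}
\end{equation}
For $|u|<T$, the right side is at least $2$ by \eqref{eq:b}. For $|u|\ge T$, use $|\sign u-\sigma_i^*|\le(|u|-\sigma_i^*u)/T$ and $|h'(u)-\sign u|\le p(u)/T$. Taking $u=g_i$ and $s=\sigma_i$ gives
\begin{equation}\label{eq:l1}
\|\sigma-\sigma^*\|_1\le4\Gamma/T=D/2 .
\end{equation}
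By \eqref{eq:xi}, $|\xi_i|-\sigma_i^*\xi_i$ is at most $\theta(|g_i|-\sigma_i^*g_i)$ if $|g_i|\ge T$, and at most $2\theta T$ otherwise. In both cases it is at most $4\theta b_i(g_i)$. Together with $k\ge\kappa\ge1$, this gives
\begin{equation}\label{eq:small}
\sum_i(|\xi_i|-\sigma_i^*\xi_i)\le\frac\Gamma{100},\qquad
\sum_ip(g_i^*)\le TS\kappa\le\frac\Gamma{100},\qquad T\le\frac\Gamma{100}.
\end{equation}

\emph{2) The search direction.} Let $\psi(s)=\inf_u\{h(u)-su\}$ for $s\in[-1,1]$. This function is concave and nonnegative, and $su+\psi(s)\le h(u)$ with equality when $s\in\partial h(u)$. Given $z$, write $u=u(z)$. We compute a maximizer $s$, up to additive error $T$, of
\[
J(s)=\sum_i[s_iu_i+\psi(s_i)]\quad\text{subject to}\quad s\in[-1,1]^U,\ \ \|s-\sigma\|_1\le D .
\]
The last constraint is linear, since $\|s-\sigma\|_1=\sum_i(1-\sigma_is_i)$. For a multiplier $\nu\ge0$, the Lagrangian is maximized by $s_i\in\partial h(u_i+\nu\sigma_i)$. If the choice for $\nu=0$ is feasible, we take it.

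Otherwise, we bisect between $0$ and $\|u\|_\infty+nS$, where the choice is feasible. We stop with an infeasible and a feasible choice whose multipliers differ by at most $T/D$. Take their convex combination with $\|s-\sigma\|_1=D$. Averaging the two Lagrangian upper bounds and using concavity shows that it is within $T$ of optimal. After Step 2 we have $|g_i|\le2\sqrt\Gamma$, and our iterates satisfy $\|z\|\le2n$. Hence $\|u\|_\infty$ is polynomial in $n$. So is $D/T$, because $\Gamma>1$. The search therefore takes $\tO(|U|)$ operations.

\emph{3) Progress of the direction.} Define
\[
Q=\Big\langle z-\sum_i(s_i-\sigma_i)\phi_i,\ z-z^*\Big\rangle-\tfrac12\|z-z^*\|^2,
\qquad M=\sum_i(\sigma_i^*-s_i)g_i^*=\sum_i|s_i-\sigma_i^*||g_i^*| .
\]
We claim that
\begin{equation}\label{eq:Q}
Q\ge\min\{\Psi(z),\Gamma\}+\frac M2-\frac{4\Gamma}{100}.
\end{equation}
Since $u(z^*)=g^*+\xi$,
\begin{equation}\label{eq:Qid}
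Q=\tfrac12\|z-z^*\|^2+(s-\sigma^*)^\top u+M-(s-\sigma^*)^\top\xi .
\end{equation}
Let $H=\sum_ib_i(u_i)$, choose $s_i^\circ\in\partial h(u_i)$, and set $\vartheta=\min\{1,D/(2\|s^\circ-\sigma^*\|_1)\}$. By \eqref{eq:l1}, the point $\sigma^*+\vartheta(s^\circ-\sigma^*)$ is feasible. By \eqref{eq:self}, $\vartheta H\ge\min\{H,\Gamma\}$. Since $J(s^\circ)=\sigma^{*\top}u+H$ and $J(\sigma^*)\ge\sigma^{*\top}u$, concavity gives
\[
(s-\sigma^*)^\top u+\sum_i\psi(s_i)\ge\min\{H,\Gamma\}-T .
\]
Testing the definition of $\psi$ at $g_i^*/2$ gives
\[
\sum_i\psi(s_i)\le\frac M2+2\sum_ip(g_i^*).
\]
Finally, $(s-\sigma^*)^\top\xi\le\sum_i(|\xi_i|-\sigma_i^*\xi_i)$. Substituting these three bounds and \eqref{eq:small} into \eqref{eq:Qid} proves \eqref{eq:Q}.

\emph{4) The iteration.} Let $W=\min\{D,2n\}$ and $z_1=0$. At step $j$, compute $s$ for $z_j$, and note that $\|s-\sigma\|_1\le W$. Draw index $i$ with probability $|s_i-\sigma_i|/W$ and put $v_j=W\sign(s_i-\sigma_i)\phi_i$. With the remaining probability, put $v_j=0$. Then set
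\[
z_{j+1}=z_j-(z_j-v_j)/j .
\]
Thus $z_{j+1}$ is the average of $v_1,\dots,v_j$, and its coefficients have $\ell_1$ norm at most $W$. Updating $u(z_j)$ and $F(z_j)$ needs only the drawn column of $\K$, restricted to $U$. We cache these columns.

Let $Q_j,M_j$ be the values at step $j$, and let $d_j=\E\|z_j-z^*\|^2$. Since $\|z_j-v_j\|\le2D$, expanding the square gives
\[
j\,d_{j+1}\le(j-1)d_j-2\E Q_j+4D^2/j .
\]
Hence $\sum_{j\le N}\E Q_j\le2D^2(1+\ln N)$. We have $D^2/\Gamma=6400kS/T$ and $S/T\le100k$. So some $N=O(k(S/T)\log n)$ makes the last bound at most $N\Gamma/100$. By \eqref{eq:Q},
\begin{equation}\label{eq:avg}
\frac1N\sum_{j\le N}\E\Big[\min\{\Psi(z_j),\Gamma\}+\frac{M_j}2\Big]\le\frac\Gamma{20}.
\end{equation}
By Markov's inequality, some iterate has $\Psi(z_j)\le\Gamma/10$ with probability at least $1/2$.

\emph{5) Number of columns.} Stop a run if it draws more than $400k+NT$ distinct indices. It then reads $O(k\log n)$ columns, because $N=O(k\log n)$ for $T\ge1$ and $NT=O(k\log n)$ for $T<1$.

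Early stopping is impossible if $T\ge1$ or $n\le400k$. In the remaining case, $W=D=800k$. Call $i$ exceptional if $|g_i^*|\le1$ or $\sigma_i\ne\sigma_i^*$. When $|g_i^*|>1$, a mismatch contributes $2$ to \eqref{eq:l1}. So there are at most $2\kappa+D/4\le202k$ exceptional indices.

Step $j$ draws a non-exceptional index with conditional probability at most $M_j/D$. By \eqref{eq:avg}, the expected number of such draws is at most $N\Gamma/(10D)=NT/80$. Hence early stopping has probability at most $1/80$, and a run finds a good iterate with probability at least $1/4$.

Perform $O(\log n)$ independent runs and return the iterate with the smallest $F$. Since $F-\Psi$ is constant, this proves the lemma. \hfill$\Box$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume that $n$ exceeds a fixed constant. First suppose $k\ge\kappa$. The function $|u|-\sigma_i^*u$ is $2$-Lipschitz and vanishes at $g_i^*$. Thus initially
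\[
V(0)\le2n^2+4n^2+nT=7n^2\le\Gamma .
\]
There are $O(\log n)$ rounds. By Lemmas~\ref{lem:estimate}--\ref{lem:round}, the invariant holds throughout with probability $1-\tO(n^{-4})$. At termination, $|U|\le5\kappa$ and the frozen variables agree with $\alpha^*$. Any optimum of the restricted problem is therefore an optimum of \eqref{eq:dual}.

In each round, Steps 1 and 4 cost
\[
\tO(n+n^2/\tau^2+n\tau k)=\tO(n^{4/3}k^{2/3}).
\]
Steps 3 and 5 use $\tO(nk)$ kernel evaluations, which is within this bound. For $T\ge1$, Step 5 uses $\tO(nk)$ operations. For $T<1$, it is executed only if $T>1/(100k)$. In that case $|U|\le5k\sqrt\Gamma=O(k\sqrt{kT})$, so it uses $\tO(k^{5/2}/\sqrt T)=\tO(k^3)$ operations.

When $\kappa$ is unknown, try $k=1,2,4,\dots$ up to $2n+2$. Test each output by applying Lemma~\ref{lem:estimate} to $\X\alpha$ with $T=0$ and $U=[n]$. This determines the sign of every residual, including whether it is zero, and thus decides \eqref{eq:kkt}. Abandon a guess if the run or its test exceeds the bounds above, or if $|U|>5k$ when the exact solver is due to be called.

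With probability $1-\tO(n^{-4})$, every completed test is correct and the first guess $k\ge\kappa$ produces an optimum. The test of that optimum stays within budget by \eqref{eq:cost}. This guess is at most $2\kappa$, and summing over the guesses proves the theorem. \hfill$\Box$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
By averaging over its random choices, we may assume that the algorithm is deterministic. Both constructions have $n_1$ \emph{hidden} points. Each has a uniform group $\pi_i\in[d]$ and a uniform bit $x_i$. These are all independent, and independent of the labels. Put $r=\sqrt{n_1/d}$, and let $e_0$ and the $e_{j,x}$ be orthonormal vectors. Taking $C_0$ large will make $d$ and $r$ as large as needed.

\emph{1) Construction for (a).} Let $\Lambda=\lambda n$, $n_1=n$ and $d=\lfloor n/\Lambda^{2/3}\rfloor$, so that $1\le r^3/\Lambda\le3$. Let $\phi_i=e_{\pi_i,x_i}$. The numbers $c_i$ are uniform on $[-\Lambda,\Lambda]$. Call $i$ a \emph{probe} if $|c_i|\le100r$, and a \emph{bulk point} otherwise. A group is \emph{suitable} if it has exactly one probe, that probe has $|c_i|\le r$, and the group has between $r^2/2$ and $2r^2$ bulk points.

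The first two conditions hold for a given group with probability
\[
\frac{r^3}\Lambda\Big(1-\frac{100r^3}{\Lambda n}\Big)^{n-1}\ge p_0,
\]
for an absolute constant $p_0\in(0,1)$. Resampling one point changes the number of such groups by at most $2$, and only if the old or new point is a probe. By the Efron--Stein inequality, this number has variance $O(nr/\Lambda)=O(d)$. The third condition fails for a given group with probability $O(r^{-2})$, by Chebyshev's inequality. So with probability at least $0.9$, at least $p_0d/2$ groups are suitable.

In a suitable group $j$, call the basis vector of its probe \emph{designated}. Let $Z_j$ be the sum of $\sign y_i$ over the bulk points lying on that vector. The problem separates over coordinates, and \eqref{eq:kkt} shows that
\begin{equation}\label{eq:jump}
\text{the designated coordinate of $w^*$ equals } Z_j-\sign Z_j\ \text{ whenever } 2r\le|Z_j|\le50r .
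\end{equation}

\emph{2) Construction for (b).} Let $d=\lceil n^{1/3}k^{2/3}\rceil$ and $n_1=\lfloor n/8\rfloor$. All hidden points are bulk points, with $\phi_i=e_{\pi_i,x_i}/2$ and independent uniform labels $\pm1$. For each $j$, add two known probes $(e_0\pm e_{j,0})/2$ with label $1$. The remaining $n_0\ge n/2$ points equal $e_0/4$ and have label $1$. Set $\lambda n=\Lambda=n_0/4+d/2$. Designate $e_{j,0}$, and define $Z_j$ as before.

Give the two probes of group $j$ the coefficients $1\mp\sign Z_j$, with $\sign0=0$. Give every other point the coefficient $2y_i$. The resulting vector has coordinate $2\Lambda$ along $e_0$ and coordinate $v_j=Z_j-\sign Z_j$ along $e_{j,0}$. The probes have residuals $\mp v_j/2$, and every other point has $y_ig_i\ge n/16$. Thus \eqref{eq:kkt} holds, and so does \eqref{eq:jump}.

Each value of $Z_j$ has probability $O(1/r)$, by conditioning on the number of its summands. Hence
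\[
\E\kappa\le17+2\sum_j\E\frac1{1+|v_j|/2}=O\Big(1+\frac{d\ln n}r\Big)=O(k\ln n).
\]
Call a group suitable if it has between $r^2/2$ and $2r^2$ bulk points. Again, at least $p_0d/2$ groups are suitable with probability at least $0.9$.

\emph{3) Few bits are revealed.} Strengthen the oracle as follows. A query on two distinct points tells whether they belong to the same group. If they do, it also reveals their bits, and we call them \emph{exposed}. These answers determine the queried entries.

At most $4B/d$ points take part in $d/2$ or more queries. Consider a query involving an unexposed hidden point $i$ with fewer than $d/2$ earlier queries. Given the labels, the transcript and the groups of all other points, $\pi_i$ is uniform on the groups not yet excluded. There are more than $d/2$ of these, so this query exposes $i$ with probability at most $2/d$. Therefore the expected number of exposed hidden points is at most $8B/d$.

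Let $\mathcal F$ contain the labels, all groups, the bits of the probes and the final transcript. The output $\beta$ is determined by $\mathcal F$. Given $\mathcal F$, the bits of the unexposed bulk points are independent and uniform.

Call a suitable group \emph{good} if it has at most $r^2/4$ exposed bulk points and $|\E[Z_j\mid\mathcal F]|\le10r$. With probability at least $0.9$, at most $320B/n_1$ groups violate the first condition.

For the second condition, note that suitability is determined by the groups and the numbers $|y_i|$. Given these, the signs of the labels are independent and uniform, so $\E Z_j^2\le r^2$ in a suitable group. By the Jensen and Markov inequalities, each suitable group violates the second condition with probability at most $1/100$. More than half of them do so with probability at most $1/50$.

Consequently, if $B\le p_0n_1d/2560$, there are at least $p_0d/8$ good groups with probability at least $0.78$.

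\emph{4) Each good group may cause an error.} Condition on $\mathcal F$ and fix a good group. Then $Z_j$ is a shifted fair binomial variable with between $r^2/4$ and $2r^2$ trials, and its mean lies in $[-10r,10r]$. By the Berry--Esseen theorem, each of the events $\pm Z_j\in[3r,49r]$ has probability at least an absolute constant $p_1>0$.

The designated coordinate $A_j$ of $\X\beta$ is an affine function of the unexposed bits of this group. So is $A_j-Z_j$. Suppose that $A_j$ is wrong with probability less than $p_1/2$.

Fix one of these bits. Flipping it preserves the uniform distribution. So there is an assignment with $Z_j\in[3r,49r]$ for which $A_j$ is correct both before and after the flip. By \eqref{eq:jump}, $A_j-Z_j=-1$ at both assignments. Thus the affine function $A_j-Z_j$ does not depend on any bit, and it is identically $-1$. But $A_j$ is also correct at some assignment with $Z_j\in[-49r,-3r]$, where \eqref{eq:jump} gives $A_j-Z_j=1$. This is a contradiction.

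Hence each good group causes an error with probability at least $p_1/2$. These events are independent given $\mathcal F$, because they depend on disjoint sets of bits. The success probability is at most
\[
0.22+(1-p_1/2)^{p_0d/8}<1/2 .
\]
So solving either distribution requires $B=\Omega(n_1d)$, which gives both claims. \hfill$\Box$

\end{document}
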